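# Spatialized evolutionary prisoner's dilemma: the critical speed for random matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibaud proved that, for a fixed number $N$ of players, the wealths in the Demographic Prisoner's Dilemma without births converge to a random matching model as the speed $d$ tends to infinity. We determine how far the speed can be lowered when $N$ is large. The players start from independent uniform positions on a fixed torus $(\mathbb Z/m\mathbb Z)^2$, with i.i.d. wealths and strategies. They move at speed $d=\delta N$ and are observed on a fixed interval of the mean field time scale. We find a critical value $\delta_c$, given by the spectral radius of an integral operator that depends on the payoffs and on the population. For $\delta\le\delta_c$ the two wealth processes become mutually singular. For $\delta>\delta_c$ and $m\neq3$ the spatial process is contiguous to random matching. For $m=3$ we locate the transition within 4%.

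## 1. Introduction

A population of playing particles can be modelled at several levels of detail. Three of them matter here.

- A *particle system* records every position, and only individuals at the same place interact.
- *Random matching* keeps the individuals but draws the players of each game uniformly.
- A *mean field* model keeps only the law of a typical individual.

Gibaud [10] connected these levels for the following version of Epstein's Demographic Prisoner's Dilemma [6].

1. The space is $V=(\mathbb Z/m\mathbb Z)^2$, with $m\ge2$ and $q=m^2$ sites. The positions $X_1,\dots,X_N$ are independent simple random walks with jump rate $d$.
2. Particle $i$ has a state $\sigma_i=(Y_i,z_i)$, made of a wealth $Y_i\ge0$ and a fixed strategy $z_i\in\{C,D\}$. It is *living* when $Y_i>0$.
3. Each unordered pair has a Poisson clock of rate $v$. At a ring, the pair plays if both particles are living and share a site.
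   - Two cooperators receive $\mathbf R$ each.
   - A defector facing a cooperator receives $\mathbf T$, and the cooperator loses $\mathbf S$.
   - Of two defectors, one chosen by a fair coin loses $2\mathbf P$.

   Here $\mathbf T>\mathbf R>0$ and $\mathbf S>\mathbf P>0$. A negative wealth is replaced by $0$.

We assume throughout that the initial positions are uniform, that the initial states have an arbitrary common law $\nu$, and that all these variables are independent.

For fixed $N$, the wealths converge to a random matching model as $d\to\infty$ [10, Theorem 1.1]. Once time is slowed by the factor $N$, that model has a mean field limit [10, Theorem 1.2]. This order of limits leaves open how fast a *large* population must move for random matching to describe it. Our contribution is a lower bound on that speed, together with a proof that the bound is exact for $m\ne3$.

The sequel [11] studies survival in the model. The work closest to our question concerns block models, because the games form a sparse random graph whose hidden labels are the positions. For two static labels, Mossel, Neeman and Sly [14] showed that contiguity ends at the Kesten–Stigum bound. With many labels it can end earlier [1]. Mossel, Sly and Sohn [15] showed that contiguity holds below the threshold for recovering the labels. For labels that evolve in time, Ghasemian et al. [9] computed the Kesten–Stigum bound and conjectured that it is exact for two labels; see also [4].

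In all these models the edges are independent given the labels. That fails here, since a game can kill a player and cancel its later games. Moreover, a game between defectors reveals only one of its two players.

To state the results, fix $m$, $v$, the payoffs, $\nu$, a horizon $T>0$ and a number $\delta>0$. Take $d=\delta N$, slow time by the factor $N$, and put $\lambda=v/q$.

**Particle system approach.** The walks now jump at rate $\delta$ and the clocks have rate $v/N$. The spectral gap of one walk is
$$\gamma=\delta\sin^2(\pi/m).$$
Let $\mathbf P_N$ be the law of the wealth process $W=(\sigma_i(t))_{i\le N,\,t\le T}$.

**Random matching approach.** The clocks have rate $\lambda/N$ and positions are ignored. Let $\mathbf Q_N$ be the law of $W$ in this model.

**Mean field approach.** The *type* of a game, seen from one player, is the word $w=zz'$ formed by its own strategy and that of its opponent. Write $z(w)=z$, $\bar w=z'z$ and $U=\{CC,CD,DC\}$. Let $\mathbf 1_z(\sigma)$ indicate that $\sigma$ is living with strategy $z$.

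If $\mathbf 1_{z(w)}(\sigma)=1$, let $\sigma^w$ be the state after the payoff $\mathbf R,-\mathbf S,\mathbf T,-2\mathbf P$, for $w=CC,CD,DC,DD$ respectively. Otherwise let $\sigma^w=\sigma$. The mean field particle starts from $\nu$ and jumps from $\sigma$ to $\sigma^w$ at rate
$$\bar c_w(t)=\lambda\rho_{z(\bar w)}(t)\quad(w\in U),\qquad \bar c_{DD}(t)=\tfrac\lambda2\rho_D(t).$$
Here $\nu_t$ is its own law at time $t$, and $\rho_z(t)=\nu_t(\mathbf 1_z)$. It exists and is unique by [10, Section 4], where the generator is displayed with an extra factor $1/2$ that only changes the time unit.

Let $g_{s,t}(\sigma)$ be the probability that this particle is living at time $t$ if it is in state $\sigma$ at time $s$. The effect of one additional game on survival is described by
$$p_w(s,t)=\int\mathbf 1_{z(w)}(\sigma)\,g_{s,t}(\sigma^w)\,\nu_s(d\sigma).$$
On $H=L^2([0,T]\times U)$, let $Jf(t,w)=f(t,\bar w)$. For $\beta\geq 0$, let $A_\beta$ be the symmetric operator with kernel
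$$A_\beta\big((s,w),(t,w')\big)=\mathbf 1_{z(w)=z(w')}\,e^{-\beta(t-s)}\,p_w(s,t)\qquad(s<t).$$
Let $\Lambda(\beta)$ be the spectral radius of $K_\beta=\lambda JA_\beta$, and set
$$\delta_c=\sup\{\delta>0:\ \Lambda(2\delta\sin^2(\pi/m))\ge1\},\qquad \sup\emptyset=0.$$

**Theorem 1.1.** *If $0<\delta\le\delta_c$, then $\|\mathbf P_N-\mathbf Q_N\|_{TV}\to1$ as $N\to\infty$.*

**Theorem 1.2.** *If $m\ne3$ and $\delta>\delta_c$, then $\mathbf P_N$ is contiguous to $\mathbf Q_N$. That is, $\mathbf Q_N(E_N)\to0$ implies $\mathbf P_N(E_N)\to0$.*

Above $\delta_c$, every property that the wealths have with high probability under random matching therefore also holds in the spatial model. At or below $\delta_c$, one observation of the wealths tells the two models apart. No fixed set of players feels this transition, since the mean field limit is the same for every $\delta$ (Lemma 2.2).

Put $F(x)=0$ for $x\le1$. For $x>1$, put $F(x)=\sin^2\theta$, where $\theta\in(0,\pi/2)$ solves $2\theta=x\sin2\theta$.

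**Corollary 1.3.** *With $\delta_*=v/(m^2\sin^2(\pi/m))$,*
$$\delta_*\,\rho_C(T)\,F\big(\lambda\rho_C(T)T\big)\ \le\ \delta_c\ \le\ \delta_*F(\lambda T).$$
*Both bounds are equalities for a population of living cooperators. For $m\neq3$, the speed $d=\delta_*N$ gives contiguity for all payoffs, all $\nu$ and all $T$, and no smaller multiple of $N$ does.*

The constant $\delta_*$ tends to $v/\pi^2$ as the torus grows. Since $\rho_C(T)\ge\rho_C(0)e^{-\lambda\rho_D(0)T}$, the lower bound also gives $\delta_c>0$ for mixed populations close to full cooperation, when $\lambda T>1$.

The proofs borrow three ideas: cycle counts and comparison with a tree [14], entropy contraction on trees [7, 12], and truncation of the second moment by the overlap [3, 15]. The sharp logarithmic Sobolev inequality on cycles [8] makes the entropy bound exact. The main new step is the second moment in the presence of deaths. It becomes an exponential moment of an interacting particle system, and identity (4.10) shows that its fluctuations are stable up to the threshold given by the cycles.

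Section 2 collects facts on the model. Section 3 proves Theorem 1.1. Section 4 proves Theorem 1.2 and the corollary. Section 5 treats other graphs and the case $m=3$.

## 2. The model

**Notations.** The uniform law on $V$ is $\pi$. The semigroup of the walk is $P_t$, and the law of its stationary path on $[0,T]$ is $\Pi$. We fix an orthonormal basis $f_0=1,f_1,\dots,f_{q-1}$ of $L^2(\pi)$ with $P_tf_a=e^{-\gamma_at}f_a$ and $0=\gamma_0<\gamma=\gamma_1\le\gamma_2\le\cdots$.

The number of living particles with strategy $z$ is $n_z(t)$, and $n_z(t,x)$ counts those at $x$. We write $\nabla_w\varphi(\sigma)=\varphi(\sigma^w)-\varphi(\sigma)$. Constants $C$ do not depend on $N$.

The process $W$ has two kinds of transitions. A *visible game* has its type in $U$ and changes two wealths at once, so $W$ identifies both players. A *loss* comes from a game between defectors and changes one wealth. If $\rho_D(0)=0$, all terms involving losses are to be omitted. Otherwise $\rho_D\ge\rho_D(0)e^{-\lambda T}>0$ on $[0,T]$.

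The kernel of $K_\beta$ is bounded, nonnegative and nonincreasing in $\beta$. Hence $\Lambda$ is nonincreasing and tends to $0$ at infinity. It is upper semicontinuous, because $K_\beta$ is norm continuous. Therefore
$$\delta\le\delta_c\iff\Lambda(2\gamma)\ge1.\tag{2.1}$$

Let $\mathcal E$ be the Dirichlet form of the walk, and let $\alpha$ be the best constant in $\alpha\operatorname{Ent}_\pi(f^2)\le2\mathcal E(f,f)$. By [5], we have $\alpha\le\gamma$ and
$$\operatorname{Ent}_\pi(P_tf)\le e^{-2\alpha t}\operatorname{Ent}_\pi(f)\qquad(f\ge0).\tag{2.2}$$

**Theorem 2.1** (Frank and Ivanisvili [8, Theorem 1 and Remark (f)]; even lengths in [2]). *On a product of cycles, none of length $3$, one has $\alpha=\gamma$.*

We use the Mecke formula [13, Theorem 4.4] for the rings. The expected sum of a functional over $k$ distinct rings equals the integral, against the intensity, of its expectation when $k$ rings are added. The next lemma describes a system with added rings. It also applies to random matching, which is the case of a single site with $v$ replaced by $\lambda$.

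**Lemma 2.2.** *Fix $k\ge0$ tagged particles, with their paths and initial states. Add finitely many fixed rings between them, at distinct times. As $N\to\infty$:*

*(a) In probability, $\sup_{t,x,z}|q\,n_z(t,x)/N-\rho_z(t)|\to0$, and $N^{-1}\sum_i\varphi(\sigma_i(t))\to\nu_t(\varphi)$ for each $t$ and each bounded measurable $\varphi$.*

*(b) The times and types of the transitions of the tagged particles converge in total variation. In the limit they are mean field particles with independent clocks, which also play at each added ring where both are living and share a site.*

*Proof.* Let $\mu_t^N$ be the empirical measure of $(X_i,\sigma_i)_{i>k}$, and let $\mu_t=\pi\otimes\nu_t$. Let $\mathcal P_{s,t}$ be the transition operator of a walk paired with an independent mean field particle.

A particle at $x$ jumps from $\sigma$ to $\sigma^w$ at a rate $c_w(s,x)$ which satisfies
$$|c_w-\bar c_w|\le C(\Delta(s)+1/N),\qquad \Delta(s)=\max_{x,z}|q\,n_z(s,x)/N-\rho_z(s)|.$$
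Dynkin's formula for $s\mapsto\langle\mu_s^N,\mathcal P_{s,t}\varphi\rangle$ gives
$$\langle\mu^N_t-\mu_t,\varphi\rangle=\xi+\sum_w\int_0^t\big\langle\mu_s^N,(c_w-\bar c_w)\nabla_w\mathcal P_{s,t}\varphi\big\rangle\,ds.\tag{2.3}$$
Here $\xi$ is the initial fluctuation plus a martingale with jumps $O(1/N)$ at rate $O(N)$, so $\mathbb E\xi^2=O(1/N)$. Taking $\varphi=\mathbf 1_x\mathbf 1_z$ and using Gronwall's lemma gives $\mathbb E\Delta(t)=O(N^{-1/2})$. The same bound then follows from (2.3) for every bounded $\varphi$.

With high probability, each interval of a fixed grid of mesh $\varepsilon$ contains at most $CN\varepsilon$ moves and rings. So $\Delta\to0$ uniformly in $t$, which proves (a).

By (a), the rates of the tagged particles converge uniformly to $\bar c_w$. An original ring joins two of them with probability $O(1/N)$. Coupling the jumps by thinning proves (b). ∎

Suppose that the tagged paths meet at all added rings, and draw the initial states from $\nu$. By (b), the probability that these rings are visible games of prescribed types converges to a product over the tagged particles. Each factor is the probability that one particle has the right strategy and is living at each of its rings, the earlier ones having been played. The factor is
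$$\rho_{z(w)}(t)\ \text{ for one ring }(t,w),\qquad A_0\big((s,w),(t,w')\big)\ \text{ for two rings }(s,w),(t,w').\tag{2.4}$$

## 3. Separation from the random matching model

By (2.1), Theorem 1.1 is the following statement.

**Theorem 3.1.** *If $\Lambda(2\gamma)\ge1$, then $\|\mathbf P_N-\mathbf Q_N\|_{TV}\to1$.*

### 3.1. Preliminary lemma

A *cycle* consists of $k\ge3$ distinct particles and of visible games between $i_{l-1}$ and $i_l$ at times $t_l$, with indices modulo $k$. Its *duration* is $\ell=\sum_l|t_{l+1}-t_l|$. Define
$$\Phi_n=\sum_{\text{cycles with }k\le n}e^{-\gamma\ell},\qquad \Theta_n=\sum_{k=3}^n\frac{\operatorname{tr}K_{2\gamma}^k}{2k}.$$
The statistic $\Phi_n$ is a function of $W$.

**Lemma 3.2.** *For fixed $n$, the means and variances of $\Phi_n$ converge under both laws. In the limit,*
$$\mathbb E_{\mathbf P}\Phi_n-\mathbb E_{\mathbf Q}\Phi_n\ge\Theta_n,\qquad \operatorname{Var}_{\mathbf Q}\Phi_n=\Theta_n,\qquad\operatorname{Var}_{\mathbf P}\Phi_n\le q\,\Theta_n.$$

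*Proof.* Let $w_l$ be the type of game $l$ seen from $i_{l-1}$. Particle $i_l$ then sees the types $\bar w_l$ and $w_{l+1}$. By the Mecke formula, (2.4) and dominated convergence, the intensity of cycles under $\mathbf Q_N$ converges to
$$\mathfrak m=\frac1{2k}\prod_{l=1}^kK_0\big((t_l,w_l),(t_{l+1},w_{l+1})\big)\,dt_1\cdots dt_k .$$
Under $\mathbf P_N$, the clocks are $q$ times faster and the paths must meet. This multiplies $\mathfrak m$ by
$$q^k\,\mathbb P\big(X_{i_{l-1}}(t_l)=X_{i_l}(t_l)\text{ for all }l\big)=\sum_{y\in V^k}\prod_lP_{|t_{l+1}-t_l|}(y_l,y_{l+1})=\sum_ae^{-\gamma_a\ell}.$$
The last sum lies between $1+e^{-\gamma\ell}$ and $q$.

In the second moment, pairs of cycles with no common particle contribute the square of the mean, again by (2.4). Two distinct cycles with a common particle have together more games than particles, so such pairs contribute $O(1/N)$. The limiting variance is thus the integral of $e^{-2\gamma\ell}$ against the limiting intensity.

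Finally, the integrals $\int e^{-2\gamma\ell}d\mathfrak m$ sum to $\Theta_n$ over $3\le k\le n$. The three claims follow. ∎

### 3.2. End of the proof

The operator $K=K_{2\gamma}$ is Hilbert–Schmidt and has a nonnegative kernel. By the Krein–Rutman theorem, its spectral radius $\Lambda\ge1$ is an eigenvalue. For $0\le x<1/\Lambda$, the regularized determinant satisfies [17, Chapter 9]
$$\sum_{k\ge3}\frac{x^k\operatorname{tr}K^k}{k}=-\log{\det}_3(1-xK).$$
This determinant is continuous in $x$ and vanishes at $x=1/\Lambda\le1$. The traces are nonnegative, so $\Theta_n\to\infty$.

Now compare $\Phi_n$ with the midpoint of its two limiting means. Chebyshev's inequality gives
$$\liminf_N\|\mathbf P_N-\mathbf Q_N\|_{TV}\ge1-4(1+q)/\Theta_n .$$
Let $n\to\infty$. ∎

If $\rho_C(0)>0$, then $\Theta_3>0$ for every $\delta$. By Lemma 3.2 and the Cauchy–Schwarz inequality, the distance then never tends to $0$. So contiguity cannot be replaced by convergence in total variation in Theorem 1.2.

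## 4. Contiguity to the random matching model

### 4.1. Framework and goal

Under $\mathbf Q_N$, each possible visible game $e$ has rate $\kappa_e=\lambda/N$. The loss $e$ of a living defector has rate $\kappa_e=\lambda(n_D-1)/2N$. Given the paths $X$, the spatial model multiplies these rates by
$$r_e=q\mathbf 1_{X_i=X_j}\ \text{ for a game of }i,j,\qquad r_e=\frac{q\,(n_D(t,X_i)-1)}{n_D(t)-1}\ \text{ for a loss of }i,$$
with $r_e=1$ when $\kappa_e=0$. The likelihood ratio of $W$ given $X$ is
$$L_X=\prod_{\text{transitions of }W}r_e\ \cdot\ \exp\Big(-\int_0^T\sum_e\kappa_e(r_e-1)\,dt\Big),\tag{4.1}$$
where the factors are evaluated just before each transition. Thus $L=\int L_X\,\Pi^{\otimes N}(dX)$ is the density of $\mathbf P_N$ with respect to $\mathbf Q_N$.

We need two laws on triples $(W,X,X')$.

- Under $\mathbb P^{(2)}$, the process $W$ has law $\mathbf P_N$, and $X,X'$ are independent samples from the conditional law of the paths given $W$.
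- Under $\widetilde{\mathbb P}$, the families $X,X'$ are independent with law $\Pi^{\otimes N}$. The process $W$ starts from $\nu^{\otimes N}$ and has rates $\kappa_er_er'_e$, where $r'_e$ is computed from $X'$.

By (4.1), $L_XL_{X'}$ is the likelihood ratio for the rates $\kappa_er_er_e'$, multiplied by $e^Z$, where
$$Z=\int_0^T\sum_e\kappa_e(r_e-1)(r_e'-1)\,dt.\tag{4.2}$$
The following truncation is the one used in [3, 15].

**Lemma 4.1.** *If there are events $\Omega_N$ with $\mathbb P^{(2)}(\Omega_N)\to1$ and $\sup_N\widetilde{\mathbb E}[e^Z\mathbf 1_{\Omega_N}]<\infty$, then $\mathbf P_N$ is contiguous to $\mathbf Q_N$.*

*Proof.* Let $\mathcal A_N=\{W:\mathbb P^{(2)}(\Omega_N\mid W)\ge1/2\}$. Then $\mathbf P_N(\mathcal A_N)\to1$, and Bayes' formula gives
$$\mathbb E_{\mathbf Q}[L^2\mathbf 1_{\mathcal A_N}]\le2\,\mathbb E_{\mathbf Q}\iint L_XL_{X'}\mathbf 1_{\Omega_N}\,d\Pi^{\otimes N}d\Pi^{\otimes N}=2\,\widetilde{\mathbb E}[e^Z\mathbf 1_{\Omega_N}]\le C.$$
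Hence $\mathbf P_N(E)\le\mathbf P_N(\mathcal A_N^c)+(C\,\mathbf Q_N(E))^{1/2}$ for every event $E$. ∎

### 4.2. Statement of the theorem

**Theorem 4.2.** *If $\Lambda(2\alpha)<1$, then $\mathbf P_N$ is contiguous to $\mathbf Q_N$.*

Together with Theorem 2.1 and (2.1), this gives Theorem 1.2.

### 4.3. Preliminary work

Consider a finite tree of particles, rooted at $1$ and of depth at most $h$, whose edges $ij$ carry times $t_{ij}$. Its *tree law* is the probability measure
$$\prod_i\Pi(dx_i)\prod_{ij}q\mathbf 1_{x_i(t_{ij})=x_j(t_{ij})}.$$
Fix $s\in[0,T]$ and let $\partial$ be the set of vertices at depth $h$. If the path from $1$ to $j\in\partial$ has times $t_1,\dots,t_h$, put $\ell_j=|s-t_1|+\sum_{l<h}|t_{l+1}-t_l|$.

The next lemma is the entropy argument of [7, 12], with edges of variable length. The letter $I$ denotes mutual information.

**Lemma 4.3.** *Under the tree law, $I\big(x_1(s);(x_j)_{j\in\partial}\big)\le\log q\,\sum_{j\in\partial}e^{-2\alpha\ell_j}$.*

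*Proof.* Take one copy of $[0,T]$ per particle and glue the copies at the times $t_{ij}$. By reversibility, the positions form a Markov chain with semigroup $P_t$, indexed by this metric tree and rooted at $(1,s)$. By the Markov property, we may replace each path $x_j$, $j\in\partial$, by its value at its gluing point. That point is at distance $\ell_j$ from the root.

For a point of the metric tree, consider the information that the observations beyond it give about its position.

- At an observed point, it is at most $\log q$.
- At a branch point, it is at most the sum over the branches, by conditional independence.
- Moving a distance $t$ towards the root replaces the posterior density $f$ by $P_tf$. By (2.2), the information is multiplied by at most $e^{-2\alpha t}$.

Induction from the leaves gives the bound. ∎

**Lemma 4.4.** *Suppose that $\Lambda(2\alpha)<1$ and fix $s$. In the spatial model, the conditional law of $(X_1(s),X_2(s))$ given $W$ tends in probability to $\pi\otimes\pi$.*

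*Proof.* Fix $h\ge2$. Let $\mathcal B$ be the set of particles at distance less than $h$ from $1$ in the graph of visible games. Let $\mathcal T$ consist of the visible games touching $\mathcal B$, with their times.

The graph of all rings is a sparse Erdős–Rényi multigraph, independent of the walks, and it contains the visible games. So with high probability $\mathcal T$ is a tree that avoids particle $2$. Moreover $|\mathcal B|$, the number of rings touching $\mathcal B$, and the number of moves of the particles of $\mathcal B$ are tight.

*The law of the paths given $\mathcal T$.* Label the vertices of $\mathcal T$ by ordering children according to their times, and fix a shape with $n$ edges. By the Mecke formula, the density of the times and paths with respect to $dt\,\Pi^{\otimes(n+1)}$ is
$$(N-1)\cdots(N-n)\,(v/N)^n\prod_{ij}\mathbf 1_{x_i(t_{ij})=x_j(t_{ij})}\cdot\omega_N .$$
Here $\omega_N$ is the probability, given these paths, that the added rings are visible games and that no other visible game touches $\mathcal B$. By Lemma 2.2(b), $\omega_N$ has a limit that does not depend on the paths.

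Dominated convergence and the tightness of $n$ show that $\mathcal T$ and its paths converge jointly in total variation. In the limit, the paths follow the tree law given $\mathcal T$.

*The conditional law given everything outside.* Condition on $W$ and on all paths outside $\mathcal B$. We examine (4.1) as a function of the remaining paths $x_{\mathcal B}$. The visible games give exactly the constraints of the tree law.

Let $\tau_i$ be the death time of $i$, or $T$ if it survives. Let $n_z^{\rm out}$ count the living particles outside $\mathcal B$. By Lemma 2.2(a), $q\,n_z^{\rm out}(t,x)/N=\rho_z(t)+o(1)$ uniformly. In the following list, $o(1)$ is in probability and uniform in $x_{\mathcal B}$, and constants are terms that do not depend on $x_{\mathcal B}$.

- The sum $\sum_e\kappa_er_e$ is $v/N$ times the number of living pairs that share a site. So the exponent in (4.1) is a constant plus
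$$-\frac vN\sum_{i\in\mathcal B}\int_0^{\tau_i}(n_C^{\rm out}+n_D^{\rm out})(t,x_i(t))\,dt+O(|\mathcal B|^2/N),$$
which is a constant plus $o(1)$.
- Each loss of a particle of $\mathcal B$ gives a factor $1+o(1)$. The number of such losses is tight.
- A loss outside $\mathcal B$, at time $t$ and site $y$, gives a constant times $1+b/(n_D^{\rm out}(t-,y)-1)$. Here $b$ counts the living defectors of $\mathcal B$ at $y$. There are $O(N)$ such losses, so the logarithms of these factors sum to a constant plus
$$\sum_{i\in\mathcal B,\ z_i=D}\ \sum_y\int_0^{\tau_i}\mathbf 1_{x_i(t)=y}\,d\Upsilon_y(t)+o(1).$$
The function $\Upsilon_y$ jumps by $q/(N\rho_D(t))$ at each of these losses at $y$.

Losses at $y$ occur at rate $(v/2N)\,n_D(t,y)(n_D(t,y)-1)$. By Doob's inequality and Lemma 2.2(a), $\Upsilon_y(t)$ therefore converges uniformly to $\frac\lambda2\int_0^t\rho_D$, which does not depend on $y$.

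It follows that the conditional law of $x_{\mathcal B}$ is proportional to $e^{\Psi}$ times the tree law conditioned on $(x_j)_{j\in\partial}$, where with high probability
$$|\Psi|\le C|\mathcal B|\qquad\text{and}\qquad|\Psi|\le o(1)\,\big(|\mathcal B|+\text{number of moves of }x_{\mathcal B}\big).$$
A sample from this conditional law is distributed as the true paths, so its number of moves is tight. Hence the total variation distance between the two conditional laws tends to $0$ in probability.

*Conclusion.* Apply the Mecke formula and (2.4) to the self-avoiding paths of $h$ visible games that start from $1$. Bound the two end factors and $e^{-2\alpha|s-t_1|}$ by $1$. This gives
$$\limsup_N\ \mathbb E\Big[\mathbf 1_{\mathcal T\text{ is a tree}}\sum_{j\in\partial}e^{-2\alpha\ell_j}\Big]\le\lambda\,\langle1,K_{2\alpha}^{h-1}1\rangle .$$
By Fatou's lemma, the same bound holds for the limiting tree. It tends to $0$ as $h\to\infty$, because $\Lambda(2\alpha)<1$.

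Lemma 4.3 and Pinsker's inequality now show that $X_1(s)$ is close to uniform given $W$ and the paths outside $\mathcal B$, when $N\to\infty$ and then $h\to\infty$. Since $2\notin\mathcal B$ with high probability, $X_1(s)$ is asymptotically uniform given $(W,X_2)$. By symmetry, $X_2(s)$ is asymptotically uniform given $W$. ∎

The last lemma says that a martingale with small jumps has the same quadratic exponential moments as a Gaussian vector, as long as it stays small.

**Lemma 4.5.** *For each $N$, let $M$ be a martingale in a fixed separable Hilbert space, made of centred discrete steps followed by compensated jumps. Assume that all steps and jumps have norm at most $C/N$. Let $\xi$ be its final value and $\Gamma_N/N$ its total predictable covariance.*

*Let $\Gamma\ge0$ be trace class. Let $G$ be bounded and self-adjoint, with the spectrum of $\Gamma^{1/2}G\Gamma^{1/2}$ contained in $(-\infty,1)$. Suppose that*
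$$\|\xi\|+\|\Gamma_N-\Gamma\|+|\operatorname{tr}\Gamma_N-\operatorname{tr}\Gamma|\to0\quad\text{uniformly on events }\Omega_N.$$
*Then, for some $\varepsilon>0$,*
$$\limsup_N\ \mathbb E\Big[\mathbf 1_{\Omega_N}\exp\tfrac N2\big(\langle\xi,G\xi\rangle+\varepsilon\|\xi\|^2\big)\Big]<\infty .$$

*Proof.* We use the function $\cosh\|y\|$, following Pinelis [16]. Its Hessian has norm at most $\cosh\|y\|$. So its first order Taylor remainder for an increment $u$ is at most $\frac12\|u\|^2e^{\|u\|}\cosh\|y\|$.

Let $D$ be a fixed operator of finite rank, or an orthogonal projection of finite corank. Write $\langle DM\rangle$ for the scalar predictable variation. For $\theta>0$, the process
$$\cosh(\theta\|DM\|)\exp\big(-\tfrac12\theta^2e^{C\theta/N}\langle DM\rangle\big)$$
is a supermartingale.

Let $b>\operatorname{tr}(D\Gamma D^*)$. For large $N$, we have $\langle DM\rangle\le b/N$ on $\Omega_N$. Choose $\theta=Nx/b$. Only values $x=o(1)$ can be reached by $\|D\xi\|$ on $\Omega_N$, so
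$$\mathbb P(\|D\xi\|\ge x,\ \Omega_N)\le2\exp\big(-(1-o(1))Nx^2/2b\big),\tag{4.3}$$
uniformly in $x>0$.

Let $E$ be the projection on finitely many eigenvectors of $\Gamma$ with positive eigenvalues. Put $\xi_1=\Gamma^{-1/2}E\xi$ and $\xi_2=(1-E)\xi$. The spectral assumption and Young's inequality give $\varepsilon>0$, $c<1$ and $C_1$, all independent of $E$, such that
$$\langle\xi,G\xi\rangle+\varepsilon\|\xi\|^2\le c\|\xi_1\|^2+C_1\|\xi_2\|^2.$$

Apply (4.3) to $\langle e,\xi_1\rangle$, for $e$ in a fine finite net of the unit sphere of the range of $E$. This shows that $\mathbb E[\mathbf 1_{\Omega_N}e^{c'N\|\xi_1\|^2/2}]$ is bounded for every $c'<1$. Applied to $\xi_2$, (4.3) shows that $\mathbb E[\mathbf 1_{\Omega_N}e^{C'N\|\xi_2\|^2/2}]$ is bounded whenever $C'\operatorname{tr}((1-E)\Gamma)<1$. This trace can be made arbitrarily small, and Hölder's inequality concludes. ∎

### 4.4. Proof of Theorem 4.2

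From now on, $\mu_s^N$ is the empirical measure of $\zeta_i=(X_i,X_i',\sigma_i)$ at time $s$, and $\mu_s=\pi\otimes\pi\otimes\nu_s$. Put
$$\psi_{ab}(x,x')=f_a(x)f_b(x'),\qquad\beta_{ab}=\gamma_a+\gamma_b,\qquad \eta^{ab}_z(s)=\langle\mu_s^N-\mu_s,\psi_{ab}\mathbf 1_z\rangle .$$
Let $|\eta(s)|$ be the Euclidean norm of all these coefficients. We view $\eta$ as an element of $\mathbf H=\bigoplus_{a,b\ge0}H$ by setting $\eta^{ab}(s,w)=\eta^{ab}_{z(w)}(s)$.

**Step 1: Law of large numbers under $\mathbb P^{(2)}$.**

Let $\varphi$ be bounded and measurable, and let $\bar\varphi(\sigma)$ be its average over the two positions. By Lemma 4.4, the four positions of particles $1$ and $2$ at time $s$ are asymptotically independent and uniform given $W$. Hence
$$\mathbb E^{(2)}\big[(\varphi-\bar\varphi)(\zeta_1(s))\,(\varphi-\bar\varphi)(\zeta_2(s))\big]\to0 .$$
Exchangeability, and Lemma 2.2(a) applied to $\bar\varphi$, give
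$$\langle\mu_s^N-\mu_s,\varphi\rangle\to0\quad\text{in }\mathbb P^{(2)}\text{-probability}.\tag{4.4}$$
Both $(W,X)$ and $(W,X')$ are copies of the spatial model. So the grid argument of Lemma 2.2 also gives $\sup_s|\eta(s)|\to0$.

**Step 2: The martingale under $\widetilde{\mathbb P}$.**

Under $\widetilde{\mathbb P}$, a visible game has rate $\lambda q^2/N$ if its players agree in both positions, and rate $0$ otherwise. A particle at $(x,x')$ therefore has the rates
$$c_w=\bar c_w+\lambda\sum_{a,b\geq 0}\eta^{ab}_{z(\bar w)}\psi_{ab}+O(1/N)\quad(w\in U),\qquad c_{DD}=\frac{\lambda n_D}{2N}(1+\vartheta(x))(1+\vartheta'(x'))+O(1/N).\tag{4.5}$$
In the second formula, which is valid when $n_D/N\ge\rho_D(T)/2$,
$$\vartheta=\frac N{n_D}\sum_{a\ge1}\eta_D^{a0}f_a,\qquad\vartheta'=\frac N{n_D}\sum_{b\ge1}\eta_D^{0b}f_b .$$

Formula (2.3) holds for this system, with $\mathcal P_{s,t}$ built from two independent walks. For $\varphi=\psi_{ab}\mathbf 1_z$ we have $\mathcal P_{s,t}\varphi=e^{-\beta_{ab}(t-s)}\psi_{ab}\mathbf 1_zg_{s,t}$. Thus
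$$\eta_z^{ab}(t)=\xi_z^{ab}(t)+\sum_{w:\,z(w)=z}\int_0^te^{-\beta_{ab}(t-s)}\big\langle\mu_s^N,(c_w-\bar c_w)\,\psi_{ab}\nabla_wg_{s,t}\big\rangle\,ds,\tag{4.6}$$
where $w=DD$ is included in the sum.

The vector $\xi\in\mathbf H$ is the final value of a martingale $M$, which we now describe. It begins with $N$ centred i.i.d. steps of norm $O(1/N)$, one for each $\zeta_i(0)$. If particle $i$ goes from $\zeta$ to $\zeta'$ at time $s$, let $u_i\in\mathbf H$ have the coordinates
$$u_i^{ab}(t,w)=\mathbf 1_{t>s}\big(\mathcal P_{s,t}\varphi(\zeta')-\mathcal P_{s,t}\varphi(\zeta)\big),\qquad\varphi=\psi_{ab}\mathbf 1_{z(w)}.$$
Then $M$ jumps by $u_i/N$ at a move or a loss, and by $(u_i+u_j)/N$ at a visible game. These jumps are compensated.

**Step 3: Its covariance.**

Let $\Gamma_N/N$ be the predictable covariance of $M$, regarded as a function of $(W,X,X')$. Up to $O(1/N)$, each value of the kernel of $\Gamma_N$ is a fixed initial term plus an integral over $s$. The integrand is a bounded function of finitely many averages $\langle\mu_s^N,\varphi\rangle$, and it is continuous at $\mu_s$.

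Let $\Gamma$ be obtained by replacing $\mu_s^N$ with $\mu_s$. Like $\Gamma_N$, it is a mixture of bounded operators $u\otimes u$ with finite total mass. So it is nonnegative, and its trace is the integral of its kernel on the diagonal. By (4.4) and dominated convergence,
$$\|\Gamma_N-\Gamma\|+|\operatorname{tr}\Gamma_N-\operatorname{tr}\Gamma|\to0\quad\text{in }\mathbb P^{(2)}\text{-probability}.$$

We compute $\Gamma$ on the modes with $a,b\ge1$. Define two operators on $H$ by the kernels
$$\Sigma_\beta\big((t,w'),(s,w)\big)=\mathbf 1_{z(w)=z(w')}\,e^{-\beta|t-s|}\rho_{z(w)}(s\vee t),$$
$$B_\beta\big((t,w'),(s,w)\big)=\mathbf 1_{z(w)=z(w')}\,\mathbf 1_{s<t}\,e^{-\beta(t-s)}\,\nu_s(\nabla_wg_{s,t}).$$
Since $\nu_s(\nabla_wg_{s,t})=p_w(s,t)-\rho_{z(w)}(t)$, we have
$$A_\beta=\Sigma_\beta+B_\beta+B_\beta^*.\tag{4.7}$$

The initial steps and all the terms $u_i\otimes u_i$ add up to the covariance of $(\psi_{ab}\mathbf 1_z)(\zeta(t))$ for one mean field particle. Indeed, that particle has the same martingale decomposition with the rates $\bar c_w$. The $\psi_{ab}$ are orthonormal eigenfunctions, so this covariance is block diagonal, with blocks $\Sigma_{\beta_{ab}}$.

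The remaining terms come from the visible games. They equal
$$\int_0^T\frac{\lambda q^2}{N^2}\sum_{i\ne j:\ z_iz_j\in U}\mathbf 1_{X_i=X_j,\,X_i'=X_j'}\ u_i\otimes u_j\ ds .$$
If $i$ sees the type $w$, then $j$ sees $\bar w$. Under $\mu_s\otimes\mu_s$ the common position is uniform, so different modes are again orthogonal. Averaging over the two states gives one factor $B_\beta$ for each player, and the block is $\lambda B_\beta JB_\beta^*$.

The compression of $\Gamma$ to the modes $a,b\ge1$ is therefore $\bigoplus_{a,b\geq1}\Gamma_{\beta_{ab}}$, where
$$\Gamma_\beta=\Sigma_\beta+\lambda B_\beta JB_\beta^*.\tag{4.8}$$
Every $\beta>0$ occurs as $\beta_{11}$ for some speed, so $\Gamma_\beta\ge0$ for all $\beta>0$.

**Step 4: The exponent is a quadratic form in $\xi$.**

Put
$$e_N^2=\sum_{w,x,x'}\iint_{s<t}\big\langle\mu_s^N-\mu_s,\mathbf 1_{(x,x')}\nabla_wg_{s,t}\big\rangle^2ds\,dt .$$
It tends to $0$ in $\mathbb P^{(2)}$-probability, by (4.4). So there are $\varepsilon_N\to0$ such that
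$$\Omega_N=\Big\{\sup_s|\eta(s)|+e_N+\|\Gamma_N-\Gamma\|+|\operatorname{tr}\Gamma_N-\operatorname{tr}\Gamma|\le\varepsilon_N\Big\}$$
satisfies $\mathbb P^{(2)}(\Omega_N)\to1$. The estimates below are uniform on $\Omega_N$, for large $N$.

By (4.5), $|c_w-\bar c_w|\le C(|\eta(s)|+1/N)$. Then (4.6) and Gronwall's lemma give
$$\|\eta\|\le C\|\xi\|+C/N,\qquad\|\xi\|\le C\|\eta\|+C/N=o(1).$$

Fix $a,b\ge1$ and write $\beta=\beta_{ab}$. Replacing $\mu_s^N$ by $\mu_s$ in (4.6) costs at most $Ce_N(\|\eta\|+1/N)$ in norm. After this replacement, $c_w-\bar c_w$ enters only through its coefficient on $\psi_{ab}$. By (4.5), this coefficient is $\lambda\eta^{ab}_{z(\bar w)}+O(1/N)$ for $w\in U$, and $O(|\eta|^2+1/N)$ for $w=DD$. Hence, in $H$,
$$\eta^{ab}=\xi^{ab}+\lambda B_\beta J\eta^{ab}+o(\|\xi\|)+O(1/N).$$
The operator $B_\beta J$ is a Volterra operator with bounded kernel, so $S_\beta=(1-\lambda B_\beta J)^{-1}$ is bounded. We obtain
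$$\eta^{ab}=S_\beta\xi^{ab}+o(\|\xi\|)+O(1/N).$$

Now consider (4.2). We have $q\mathbf 1_{x=y}-1=\sum_{a\ge1}f_a(x)f_a(y)$. So the visible games contribute
$$\frac{\lambda N}2\sum_{a,b\ge1}\int_0^T\big((\eta_C^{ab})^2+2\eta_C^{ab}\eta_D^{ab}\big)\,ds+O(1)=\frac{\lambda N}2\sum_{a,b\ge1}\langle\eta^{ab},J\eta^{ab}\rangle+O(1).$$
The losses contribute
$$\int_0^T\frac{\lambda n_D}{2}\,\big\langle\mu_s^N,\mathbf 1_D\,\vartheta\otimes\vartheta'\big\rangle\,ds+O(1).$$
The function $\vartheta\otimes\vartheta'$ has mean zero and is $O(|\eta|^2)$. Its integral against $\mathbf 1_D\mu_s^N$ is therefore $O(|\eta|^3)$, and the losses contribute $o(N\|\eta\|^2)+O(1)$.

Put $G_\beta=\lambda S_\beta^*JS_\beta$. Let $G$ act on $\mathbf H$ as $G_{\beta_{ab}}$ on the modes $a,b\ge1$, and as $0$ on the others. We have proved that, on $\Omega_N$,
$$Z\le\tfrac N2\big(\langle\xi,G\xi\rangle+o(1)\|\xi\|^2\big)+C.\tag{4.9}$$

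**Step 5: The spectral condition.**

We drop the index $\beta$ in the next computation. Using $J^2=1$, (4.8) and then (4.7),
$$\begin{aligned}G_\beta^{-1}-\Gamma_\beta&=(1-\lambda BJ)\,\lambda^{-1}J\,(1-\lambda JB^*)-\Sigma-\lambda BJB^*\\&=\lambda^{-1}J-B-B^*-\Sigma\\&=\lambda^{-1}J\,(1-K_\beta).\end{aligned}\tag{4.10}$$
The noise shared by the two players of a game cancels the quadratic term of the feedback. What remains is the operator that counts the cycles.

If $\beta\ge2\gamma$, then $\Lambda(\beta)\le\Lambda(2\alpha)<1$, so $1-K_\beta$ is injective. By (4.10), $1$ is not an eigenvalue of $G_\beta\Gamma_\beta$. Hence it is not an eigenvalue of the compact self-adjoint operator $\Gamma_\beta^{1/2}G_\beta\Gamma_\beta^{1/2}$.

This last operator is norm continuous in $\beta$ and tends to $0$ as $\beta\to\infty$. The top of its spectrum never equals $1$ on $[2\gamma,\infty)$, so it stays below $1$ there.

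For $a,b\ge1$ we have $\beta_{ab}\ge2\gamma$. Since $G$ vanishes on the other modes, the nonzero spectrum of $\Gamma^{1/2}G\Gamma^{1/2}$ is that of $\bigoplus_{a,b\ge1}G_{\beta_{ab}}\Gamma_{\beta_{ab}}$. It is therefore contained in $(-\infty,1)$.

Lemma 4.5 and (4.9) show that $\widetilde{\mathbb E}[e^Z\mathbf 1_{\Omega_N}]$ is bounded. Lemma 4.1 completes the proof. ∎

### 4.5. Proof of Corollary 1.3

Let $\Lambda_0(\beta)$ be the top eigenvalue of the kernel $e^{-\beta|t-s|}$ on $[0,T]$. An extra reward cannot lower the probability of survival, so $p_{CC}(s,t)\ge\rho_C(T)$. Restricting $K_\beta$ to the type $CC$ gives
$$\Lambda(\beta)\ge\lambda\rho_C(T)\Lambda_0(\beta).$$

In the other direction, $p_w\le\rho_{z(w)}(0)$. So the kernel of $K_\beta$ is at most $\lambda e^{-\beta|t-s|}$ times the matrix with entries $\mathbf 1_{z(w')=z(\bar w)}\rho_{z(w')}(0)$. The nonzero eigenvalues of this matrix solve $x^2=\rho_C(0)x+\rho_C(0)\rho_D(0)$. Their modulus is at most $\rho_C(0)+\rho_D(0)\le1$. Hence $\Lambda(\beta)\le\lambda\Lambda_0(\beta)$.

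The positive eigenfunction of $e^{-\beta|t-s|}$ is $\cos(\theta(2t/T-1))$, where $\theta\in(0,\pi/2)$ solves $2\theta\tan\theta=\beta T$. Its eigenvalue is
$$\Lambda_0(\beta)=T\,\frac{\sin2\theta}{2\theta}.$$
For $\rho>0$, the inequality $\lambda\rho\Lambda_0(2\gamma)\ge1$ is thus equivalent to $\gamma\le\lambda\rho F(\lambda\rho T)$. Taking $\rho=\rho_C(T)$ and $\rho=1$ gives the two bounds.

They coincide when $\rho_C\equiv1$. Finally, $F<1$ and $F(x)\to1$ as $x\to\infty$, so the last assertion follows from Theorems 1.1 and 1.2. ∎

## 5. Extension to other models

### 5.1. Model

Replace the torus by a finite connected regular graph with $q\ge2$ vertices. Keep the game, the scaling and the initial conditions. Let $\gamma$ and $\alpha$ be the constants of Section 2 for the simple random walk of rate $\delta$ on this graph. The function $\Lambda$ depends on the graph only through $\lambda=v/q$.

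### 5.2. Theorems

**Theorem 5.1.** *If $\Lambda(2\gamma)\ge1$, then $\|\mathbf P_N-\mathbf Q_N\|_{TV}\to1$. If $\Lambda(2\alpha)<1$, then $\mathbf P_N$ is contiguous to $\mathbf Q_N$. In particular, the threshold is exact on hypercubes and on tori of any dimension with no side of length $3$.*

*Proof.* The proofs of Theorems 3.1 and 4.2 use only (2.2) and the fact that $P_t$ is symmetric and irreducible. The last assertion follows from Theorem 2.1. ∎

**Corollary 5.2.** *On $(\mathbb Z/3\mathbb Z)^2$, the two laws are asymptotically singular for $0<\delta\le\delta_c$. The law $\mathbf P_N$ is contiguous to $\mathbf Q_N$ for $\delta>\frac32(\log2)\,\delta_c$, and $\frac32\log2<1.04$.*

*Proof.* The walk of rate $1$ on the triangle has spectral gap $3/2$ and logarithmic Sobolev constant $1/(2\log2)$ [5]. Both constants tensorize, so $\alpha=2\gamma/(3\log2)$. Apply Theorem 5.1 and (2.1). ∎

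We do not know whether $\delta_c$ is also the exact threshold when $m=3$.
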